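# Extreme Priors and Posterior Imprecision in Homogeneous NID Near-ignorance Models on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangili and Benavoli built near-ignorance models on the simplex from Normalized Infinitely Divisible (NID) distributions. Their posterior bounds for the stable and inverse Gaussian models rest on two conjectures, and stable indices $\gamma>1/2$ are left to numerical optimization. We study these bounds for homogeneous models, in which the categories share one Lévy measure up to a weight. Under a smoothness assumption, we characterize the Lévy measures for which raising the weight of one category never raises the posterior probability of another. For these measures, the upper probability of each category is attained at a vertex. For the generalized gamma family, which contains the stable and inverse Gaussian models, we find the exact lower and upper probabilities of every event when $\gamma\le1/2$. We prove both conjectures and show that the formulas fail when $\gamma>1/2$. For every member of this family with $0<\gamma<1$, if $m$ categories appear in $N$ observations, the imprecision of every nontrivial event lies between $\gamma m/N$ and $R(\gamma)m/N+O(N^{-1/(1+\gamma)})$, where $R$ is Simon's frontier function. In the stable case the remainder vanishes and the constant $R(\gamma)$ is optimal. In the other cases, the order of the remainder is attained by unobserved categories.

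*Keywords:* Prior near-ignorance, Normalized Infinitely Divisible distribution, generalized gamma distribution, total positivity.

## 1. Introduction

Suppose that $N\ge1$ independent observations fall into $M\ge2$ categories with unknown probabilities $P=(P_1,\dots,P_M)$. Let $n=(n_1,\dots,n_M)$ be the counts and $m$ the number of categories with a positive count. When nothing is known about $P$ beforehand, one can use a set of priors and report the smallest and largest posterior expectations, $\underline E$ and $\overline E$. The standard choice is Walley's Imprecise Dirichlet Model (IDM) [1], which contains all Dirichlet priors whose parameters $\alpha_1,\dots,\alpha_M$ have a given sum $s$. Its posterior means are linear in $\alpha$, so their extremes are easy to find.

A Dirichlet vector is a normalized vector of independent gamma variables. Other positive infinitely divisible variables give the NID distributions of Favaro, Hadjicharalambous and Prünster [2]. Mangili and Benavoli [3] used them to define imprecise NID (INID) models. Posterior means are now nonlinear in $\alpha$, and locating their extremes becomes the central problem. For the $\gamma$-stable model and an observed category $i$, Theorem 3 of [3] gives

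$$
\underline E[P_i|n]=\frac{n_i-\gamma}{N},\qquad \overline E[P_i|n]=\frac{n_i+(m-1)\gamma}{N},\tag{1}
$$

subject to an inequality between Bell polynomials. Conjecture 1 of [3] is that this inequality holds exactly for $\gamma\le1/2$. For the inverse Gaussian model, Theorem 5 of [3] needs the same inequality, and its upper bound also needs Conjecture 2, that the maximum is approached as $\alpha_i\to s$. The nearly linear growth of the inverse Gaussian imprecision with $m$ is observed there numerically.

Posterior formulas for a single normalized random measure are well developed, both for diffuse base measures [4, 5] and for base measures with an atom [6]. Our concern is the optimization over the base measure. We use the latent variable of James, Lijoi and Prünster [4], total positivity [7], and two results of Simon on stable densities [8, 9]. The idea of controlling posterior means through the logarithmic derivative of the prior goes back at least to Walley's bounded derivative model [10].

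Section 2 fixes the notation. In Section 3 we give a necessary and sufficient condition for the posterior means of a smooth homogeneous model to be monotone in the weights, and use it to locate extreme priors. We also show that monotonicity fails whenever the Laplace exponent is regularly varying with index in $(1/2,1)$. Section 4 treats the generalized gamma family. For $\gamma\le1/2$ we compute the bounds for all events and prove both conjectures. For all $\gamma\in(0,1)$ we bound the imprecision from both sides. In Section 5 we find what replaces (1) when $\gamma>1/2$. Substituting $R(\gamma)$ for $\gamma$ gives outer bounds for every sample, and these become exact in the limit of large counts and then large $m$. Section 6 settles a further conjecture of [3], on the Gamma INID prior, and Section 7 compares the models. All proofs are in the appendix.

## 2. Homogeneous INID models

### 2.1. The set of priors

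Let $\nu$ be a Lévy measure on $(0,\infty)$ with infinite total mass and Laplace exponent

$$\psi(u)=\int_0^\infty(1-e^{-ux})\,\nu(dx).$$

For $t>0$, let $X(t)$ be a positive variable with Laplace transform $e^{-t\psi}$. Given $\alpha\in(0,\infty)^M$, take independent $X_j$ distributed as $X(\alpha_j)$ and put $P_j=X_j/(X_1+\dots+X_M)$. We write $E_\alpha$ for expectation under this prior. The *homogeneous INID model* of strength $s>0$ lets $\alpha$ range over the interior of

$$\Delta_M(s)=\Big\{\alpha\in[0,\infty)^M:\ \sum_j\alpha_j=s\Big\}.$$

The vertices of this simplex are denoted by $se_1,\dots,se_M$.

An *event* will always be a nonempty proper subset $A$ of the categories. We put $P_A=\sum_{j\in A}P_j$ and $n_A=\sum_{j\in A}n_j$, and let $m_A$ be the number of observed categories in $A$. The *imprecision* of $A$ is

$$\operatorname{Imp}(A)=\overline E[P_A|n]-\underline E[P_A|n]=1-\underline E[P_A|n]-\underline E[P_{A^c}|n].$$

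### 2.2. Posterior expectations

Put $L_r(t,u)=E[X(t)^re^{-uX(t)}]$ and, for $r\ge1$, $\tau_r(u)=\int x^re^{-ux}\nu(dx)$. Faà di Bruno's formula gives

$$
L_r(t,u)=e^{-t\psi(u)}\sum_{k=1}^r t^kB_{r,k}(\tau_1(u),\tau_2(u),\dots),\qquad r\ge1,\tag{2}
$$

where $B_{r,k}$ is the partial Bell polynomial. Write $P^n=\prod_jP_j^{n_j}$. The gamma integral for $(\sum_j X_j)^{-N}$ yields [2, 3]

$$
E_\alpha[P^n]=\frac1{\Gamma(N)}\int_0^\infty u^{N-1}\prod_{j=1}^ML_{n_j}(\alpha_j,u)\,du.\tag{3}
$$

Let $U$ have density proportional to the integrand in (3). Since $E_\alpha[P_i|n]=E_\alpha[P_iP^n]/E_\alpha[P^n]$,

$$
N\,E_\alpha[P_i|n]=E[\mu_{n_i}(\alpha_i,U)],\qquad \mu_r(t,u)=\frac{uL_{r+1}(t,u)}{L_r(t,u)}.\tag{4}
$$

On $\Delta_M(s)$, the moment (3) is $\prod_{j:n_j>0}\alpha_j$ times a polynomial with nonnegative coefficients and a positive constant term. Hence $E_\alpha[P_i|n]$ and the density of $U$ extend continuously to the closed simplex. We use these extensions throughout, so that $\underline E$ and $\overline E$ are a minimum and a maximum over $\Delta_M(s)$.

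## 3. Monotone INID models

**Definition 1.** The exponent $\psi$ is *monotone* if, for all $M$, all $n$ and all $i\ne j$, the function $\alpha\mapsto E_\alpha[P_i|n]$ on $(0,\infty)^M$ is nonincreasing in $\alpha_j$.

**Definition 2.** The exponent $\psi$ is *smooth* if, for every $t>0$, the variable $\log X(t)$ has a positive, continuously differentiable density $h_t$ that tends to zero at $\pm\infty$.

Monotonicity involves all samples in all dimensions. It can nevertheless be read off the one-dimensional densities $h_t$.

**Theorem 1.** *A smooth exponent $\psi$ is monotone if and only if both of the following hold:*

*(a) $h_t$ is log-concave for every $t>0$;*

*(b) $h_{t'}/h_t$ is nondecreasing whenever $0<t<t'$.*

**Corollary 1.** *If $\psi$ is monotone, then for every $s$, $n$ and event $A$, the lower expectation $\underline E[P_A|n]$ is attained at some $\alpha$ that vanishes on $A$. In particular,*

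$$\overline E[P_i|n]=E_{se_i}[P_i|n],\qquad i=1,\dots,M.$$

For $0<\gamma<1$, let $S$ be the positive stable variable with Laplace transform $e^{-u^\gamma}$, and let $h$ be the density of $\log S$. Simon [8] proved that $h$ is log-concave if and only if $\gamma\le1/2$.

**Example 1.** For the IDM, $\psi(u)=\log(1+u)$ and $h_t(y)\propto\exp(ty-e^y)$, so (a) and (b) hold. Moreover, if $\psi$ is smooth and monotone, then so is

$$u\mapsto\psi((u+\beta)^\gamma)-\psi(\beta^\gamma),\qquad 0<\gamma\le\tfrac12,\quad\beta\ge0.$$

For $\beta=0$ the new variable is $X(t)^{1/\gamma}S$, with independent factors, and convolution with the log-concave density $h$ preserves (a) and (b) [7]. Taking $\beta>0$ multiplies the density by a constant times $\exp(-\beta e^y)$, which also preserves them. The construction can be iterated, and its first step gives the Mittag-Leffler exponents $\log(1+u^\gamma)$.

The obstruction above $1/2$ is present for general Lévy measures. The next result does not assume smoothness.

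**Theorem 2.** *Let $\psi$ be regularly varying at infinity with index $\gamma\in(1/2,1)$, and fix $s>0$. For all sufficiently large $M$ and $n=(2,1,\dots,1)$, the lower expectation $\underline E[P_1|n]$ is not attained at any $\alpha$ with $\alpha_1=0$. In particular, $\psi$ is not monotone.*

## 4. Generalized gamma INID model

We now take the generalized gamma exponent (see [5])

$$
\psi(u)=\frac{(u+\beta)^\gamma-\beta^\gamma}{\gamma},\qquad0<\gamma<1,\quad\beta\ge0.\tag{5}
$$

The case $\beta=0$ is the $\gamma$-stable model. The inverse Gaussian model of [3], with exponent $\sqrt{2u+\lambda^2}-\lambda$ and strength $s$, is the case $\gamma=1/2$, $\beta=\lambda^2/2$, with strength $s/\sqrt2$.

Differentiation in $u$ gives $L_r(t,u)=e^{-t\psi(u)}(u+\beta)^{-r}Q_r(t(u+\beta)^\gamma)$, where

$$
Q_0=1,\qquad Q_{r+1}(z)=(r+z)Q_r(z)-\gamma zQ_r'(z).\tag{6}
$$

Let $(x)_k$ denote the rising factorial. By (2), for $r\geq 1$,

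$$Q_r(z)=\sum_{k=1}^rq_{r,k}z^k,\qquad q_{r,k}=B_{r,k}((1-\gamma)_0,(1-\gamma)_1,\dots)>0.$$

We put $\widetilde Q_0=1$, $\widetilde Q_r(z)=Q_r(z)/z$ for $r\ge1$, and

$$\rho_r=\frac{Q_{r+1}}{Q_r},\qquad\theta(u)=\frac u{u+\beta}.$$

Thus $\rho_0(z)=z$, and $\rho_r(0)=r-\gamma$ for $r\ge1$. For every $\alpha\in\Delta_M(s)$, formula (4) becomes

$$
N\,E_\alpha[P_i|n]=E\big[\theta(U)\,\rho_{n_i}(\alpha_i(U+\beta)^\gamma)\big],\tag{7}
$$

and the density of $U$ is proportional to

$$
w_\alpha(u)=u^{N-1}(u+\beta)^{\gamma m-N}e^{-s\psi(u)}\prod_{j=1}^M\widetilde Q_{n_j}(\alpha_j(u+\beta)^\gamma).\tag{8}
$$

### 4.1. Exact bounds for $\gamma\le1/2$

Put $p_{r,k}=\gamma^{k-1}(k-1)!\,q_{r,k}$. The coefficient $C_{r,k}$ of [3] equals $\Gamma(1-\gamma)^kq_{r,k}$, so condition (24) of [3] says that $p_{r,k}$ is nonincreasing in $k$. The following lemma therefore contains Conjecture 1 of [3].

**Lemma 1.** *If $\gamma\le1/2$, the sequence $p_{r,1},\dots,p_{r,r}$ is nonincreasing and log-concave for every $r\ge1$. If $\gamma>1/2$, then $p_{r,1}<p_{r,2}$ for every $r\ge2$.*

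Corollary 1 places an extreme prior on a face of the simplex. The log-concavity in Lemma 1 selects a vertex of that face.

**Theorem 3.** *Consider the model (5) with $0<\gamma\le1/2$, $\beta\ge0$ and $s>0$. Let $A$ be an event, and let $j^*$ have the smallest count among the categories outside $A$. Then $\underline E[P_A|n]$ is attained at $se_{j^*}$, and*

$$
\underline E[P_A|n]=\frac{n_A-\gamma m_A}{N}\,T_{j^*},\qquad
T_j=\frac{\int_0^\infty\theta(u)w_{se_j}(u)\,du}{\int_0^\infty w_{se_j}(u)\,du}.\tag{9}
$$

*The upper expectation $\overline E[P_A|n]=1-\underline E[P_{A^c}|n]$ is attained at the vertex of a category with the smallest count in $A$.*

*If instead $1/2<\gamma<1$, then for every $\beta\ge0$ and $s>0$ there are $M$, $n$ and $A$ for which (9) fails.*

Taking $\gamma=1/2$ and $A=\{i\}$ proves Conjecture 2 of [3]. For $\beta=0$ we have $T_j=1$, which gives (1) for all $\gamma\le1/2$. For single categories in the inverse Gaussian model, the minimizing vertex is the one identified conditionally in [3, Theorem 5].

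### 4.2. Bounds for every index

Define

$$R(\gamma)=\sup_{y\in\mathbb R}\Big(-\frac{h'(y)}{h(y)}\Big),\qquad R_r=r-\min_{z\ge0}\rho_r(z).$$

Equivalently, $R(\gamma)$ is the least $c$ such that $x^{1+c}$ times the density of $S$ is nondecreasing. This is the frontier function that Simon [9] introduced to study the unimodality of powers of $S$. He proved that $R(\gamma)=\gamma$ for $\gamma\le1/2$, and that

$$
\frac1{4(1-\gamma)}\le R(\gamma)\le\min\Big\{\frac{\gamma}{\sin^2\pi\gamma},\frac\gamma{1-\gamma}\Big\},\qquad\tfrac12\le\gamma<1.\tag{10}
$$

Each $R_r$ is found by minimizing one rational function of one variable. We have $R_0=0$ and $R_1=\gamma$. For $\gamma\ge1/2$, we have $R_2=1+\gamma-2\sqrt{\gamma(1-\gamma)}$.

**Theorem 4.** *Consider the model (5) with $0<\gamma<1$, $\beta\ge0$ and $s>0$, and put*

$$\varepsilon_N=(s\beta^\gamma/N)^{1/(1+\gamma)}.$$

*Then $\gamma=R_1\le R_2\le\dots\le R(\gamma)$. For every sample and every event $A$,*

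$$
(1-\varepsilon_N)\sum_{j\in A}\frac{n_j-R_{n_j}}N\le\underline E[P_A|n]\le\frac{n_A-\gamma m_A}N,\tag{11}
$$

*and consequently*

$$
\frac{\gamma m}N\le\operatorname{Imp}(A)\le\frac1N\sum_{j=1}^MR_{n_j}+\varepsilon_N\le\frac{R(\gamma)m}N+\varepsilon_N.\tag{12}
$$

*If $n_i=0$, then also*

$$
\operatorname{Imp}(\{i\})=\overline E[P_i|n]\ge\varepsilon_N-\frac{s\beta^\gamma}N.\tag{13}
$$

By (11), the posterior interval contains $n_A/N$. By (12), its length tends to zero whenever $m/N\to0$. If $\beta>0$ and $m$ stays bounded, (12) and (13) show that the upper probability of an unobserved category is $\varepsilon_N+O(1/N)$. Thus both the exponent and the constant in $\varepsilon_N$ are exact.

## 5. $\gamma$-stable INID model

For $\beta=0$ the term $\varepsilon_N$ vanishes. We show that the constants in Theorem 4 are then optimal.

**Theorem 5.** *Consider the model (5) with $\beta=0$ and $0<\gamma<1$, and write $R=R(\gamma)$. For every sample and every observed category $i$,*

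$$
\underline E[P_i|n]\ge\frac{n_i-R_{n_i}}N\ge\frac{n_i-R}N,\qquad\overline E[P_i|n]\le\frac{n_i+(m-1)R}N.\tag{14}
$$

*Moreover, the following hold.*

*(i) Fix $r\ge1$ and let $n=(r,1,\dots,1)$. Then $N\underline E[P_1|n]\to r-R_r$ as $m=M\to\infty$.*

*(ii) For every $\delta>0$ and every sufficiently large $m$, there is $r_0$ with the following property. If exactly $m$ categories are observed, each at least $r_0$ times, then every observed $i$ satisfies*

$$\underline E[P_i|n]\le\frac{n_i-R+\delta}N,\qquad\overline E[P_i|n]\ge\frac{n_i+(m-1)(R-\delta)}N.$$

*(iii) Let $\gamma>1/2$ and $m=M=2$. Then $|NE_\alpha[P_1|n]-n_1|\le\gamma/\sin\pi\gamma$ for every $\alpha$. As $\min(n_1,n_2)\to\infty$,*

$$N\underline E[P_1|n]-n_1\to-\frac\gamma{\sin\pi\gamma},\qquad N\overline E[P_1|n]-n_1\to\frac\gamma{\sin\pi\gamma}.$$

The upper bound in (ii) is the delicate part, because a single prior must make the other $m-1$ posterior means nearly minimal at the same time. The construction uses the fact that $h(y)$ is log-concave as a function of $e^{-\gamma y/(1-\gamma)}$, even when it is not log-concave in $y$ (Lemma 2 in the appendix).

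**Example 2.** Take $\gamma=0.8$ and $n=(2,1)$, as in Example 3 of [3]. With $t=\alpha_1/s$, formula (7) gives

$$E_\alpha[P_1|n]=\frac{0.4+1.6t+6.4t^2}{1+8t}.$$

The vertex value is $0.4$, whereas the minimum is $\sqrt3/5\approx0.346$. Here $R_2=1$, so (14) gives the lower bound $1/3$.

## 6. Gamma INID model

The non-homogeneous Gamma INID model of [3] normalizes independent gamma variables whose shapes sum to $s$ and whose scales are arbitrary. Its posterior bounds for single categories are known [3, Theorem 7]. The following prior bound was conjectured after Theorem 6 of [3].

**Proposition 1.** *In the Gamma INID model, $\overline E[P_iP_j]=\dfrac{s}{4(s+1)}$ for all $i\ne j$.*

Thus freeing the scales leaves this upper expectation equal to that of the IDM.

## 7. Models comparison

The table lists the imprecision of an arbitrary event. The first row is from [1] and the others follow from (12). The last row uses the parametrization of [3].

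| Model | Imprecision |
|---|---|
| IDM | $s/(N+s)$ |
| Stable, $\gamma\le1/2$ | $\gamma m/N$ |
| Stable, $\gamma>1/2$ | between $\gamma m/N$ and $R(\gamma)m/N$ |
| Inverse Gaussian | between $m/(2N)$ and $m/(2N)+(s\lambda/(2N))^{2/3}$ |

The last row proves the nearly linear dependence on $m$ seen numerically in [3]. The correction matters when few categories have been observed. For fixed $m$, the upper probability of an unobserved category has order $N^{-2/3}$ in the inverse Gaussian model and order $N^{-1}$ in the other rows.

Section 8.2 of [3] proposes a stable index close to one and asserts that the model still learns from data. Theorem 4 proves this for every $\gamma<1$. Theorem 5 and (10) quantify the cost: the optimal coefficient of $m/N$ has order $1/(1-\gamma)$, whereas (1) would suggest a coefficient below one.

## 8. Conclusions

We have characterized monotonicity for smooth homogeneous INID models. In the generalized gamma family, we have computed the posterior bounds of all events for $\gamma\le1/2$ and bounded the imprecision for every $\gamma<1$, with optimal constants in the stable case.

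Two questions remain. For $\gamma>1/2$ we do not have a closed formula for the exact bounds at a general finite sample. We also do not know whether, outside the generalized gamma family, the conclusion of Corollary 1 can hold without monotonicity.

## Appendix A. Proofs

We write $G_r$ for a gamma variable with shape $r$ and scale one. Such variables are independent when they belong to different categories. We often use the following standard fact [7].

**(LR)** If $f$ and $g$ are probability densities or mass functions and $g/f$ is nondecreasing, then every nondecreasing function has a mean under $g$ at least as large as under $f$.

For smooth $\psi$, the substitution $y=\log(ux)$ gives

$$
u^rL_r(t,u)=\int_{\mathbb R}e^{ry-e^y}h_t(y-\log u)\,dy.\tag{A.1}
$$

For $r\ge1$ the right side equals $\Gamma(r)E[h_t(\log G_r-\log u)]$.

### Appendix A.1. Proof of Theorem 1

*Sufficiency.* By (A.1), $\mu_r(t,u)$ is the mean of $e^y$ under the density proportional to $e^{ry-e^y}h_t(y-\log u)$. If $u<u'$, then $h_t(y-\log u')/h_t(y-\log u)$ is nondecreasing in $y$ by (a). Hence (LR) shows that $\mu_r$ is nondecreasing in $u$. By (b) and (LR), it is also nondecreasing in $t$.

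Since $\partial_u\log L_r(t,u)=-\mu_r(t,u)/u$, the ratio $L_r(t',u)/L_r(t,u)$ is nonincreasing in $u$ for $t<t'$. Raising $\alpha_j$ therefore multiplies the density of $U$ by a nonincreasing function. For $i\ne j$, it leaves the nondecreasing function $\mu_{n_i}(\alpha_i,\cdot)$ unchanged. Monotonicity follows from (4) and (LR).

*Necessity.* Define

$$\Lambda_\alpha(y)=\int_{\mathbb R}\prod_{j=1}^Mh_{\alpha_j}(y_j+c)\,dc,\qquad y\in\mathbb R^M.$$

This function is positive, bounded, continuous and invariant under a common shift of its arguments. If all counts are positive, (3) and (A.1) give

$$
E_\alpha[P^n]=\frac{\prod_j\Gamma(n_j)}{\Gamma(N)}\,E[\Lambda_\alpha(\log G_{n_1},\dots,\log G_{n_M})].\tag{A.2}
$$

Fix $y$ and $\delta>0$. Put $n_j=\lceil re^{y_j}\rceil$, and obtain $n'$ from $n$ by replacing $n_2$ with $\lceil re^{y_2+\delta}\rceil$. The ratio $E_\alpha[P^{n'}]/E_\alpha[P^n]$ is a product of posterior means of $P_2$, so it is nonincreasing in $\alpha_1$. The gamma factors in (A.2) do not depend on $\alpha$, and $\log G_{n_j}-\log r\to y_j$ in probability as $r\to\infty$. It follows that

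$$
\Lambda_\alpha(y+\delta e_2)/\Lambda_\alpha(y)\quad\text{is nonincreasing in }\alpha_1.\tag{A.3}
$$

We use the other categories to concentrate the integral near $c=0$. Let $y_-$ and $y_+$ be the smallest and largest maximizers of $h_1$, and set

$$\omega(c)=\frac{h_1(y_-+c)\,h_1(y_++c)}{(\max h_1)^2}.$$

Then $\omega$ is continuous, vanishes at infinity, and attains its maximum $1$ only at $0$. Take $M=2k+2$. Give the last $2k$ categories weight one, and set $k$ of their coordinates equal to $y_-$ and the other $k$ equal to $y_+$. For $t<t'$ and $t_0>0$, put

$$F(c)=\frac{h_{t'}(y_1+c)}{h_t(y_1+c)},\qquad G(c)=\frac{h_{t_0}(y_2+\delta+c)}{h_{t_0}(y_2+c)},\qquad f(c)=h_t(y_1+c)h_{t_0}(y_2+c).$$

Applying (A.3) with $\alpha_2=t_0$ and $\alpha_1\in\{t,t'\}$, and cross-multiplying, gives

$$
\iint[F(c)-F(c')][G(c)-G(c')]\,f(c)f(c')\,\omega(c)^k\omega(c')^k\,dc\,dc'\le0.\tag{A.4}
$$

We claim that $F'(0)G'(0)\le0$. Otherwise the integrand is positive for all distinct $c,c'$ in an open interval $I$ around zero. Let $q=\sup_{c\notin I}\omega(c)<1$. The functions $f$, $Ff$, $Gf$ and $FGf$ are integrable, so the integral outside $I^2$ is $O(q^k)$. Choose $q'\in(q,1)$ and a smaller interval around zero on which $\omega^2\ge q'$. The integral over $I^2$ is then at least a positive constant times $(q')^k$. This contradicts (A.4) for large $k$.

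We have shown that

$$
\big[(\log h_{t'})'(y_1)-(\log h_t)'(y_1)\big]\,\big[(\log h_{t_0})'(y_2+\delta)-(\log h_{t_0})'(y_2)\big]\le0,
$$

where the parameters of the two brackets can be chosen independently.

The first bracket is positive for some choice. Otherwise (LR) would give $Ee^{-X(t')}\ge Ee^{-X(t)}$, contrary to $\psi(1)>0$. Hence the second bracket is always nonpositive, which is (a). The second bracket is negative for some choice, since a positive log-convex function on $\mathbb R$ is not integrable. Hence the first is always nonnegative, which is (b). ∎

### Appendix A.2. Proof of Corollary 1

The mean $E_\alpha[P_A|n]$ is nonincreasing in $\alpha_j$ for $j\notin A$. Since it equals $1-E_\alpha[P_{A^c}|n]$, it is nondecreasing in $\alpha_j$ for $j\in A$. Starting from an interior point, shrink the weights in $A$ to zero and increase the others proportionally, keeping the sum equal to $s$. The mean does not increase, and continuity gives the first claim. For the second, take $A=\{i\}^c$. ∎

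### Appendix A.3. Proof of Theorem 2

Put $v_r(u)=u^r\tau_r(u)$. We have $\psi'=\tau_1$ and $\tau_r'=-\tau_{r+1}$, and each $\tau_r$ is monotone. The monotone density theorem [11, Sec. 1.7] gives $u\tau_1\sim\gamma\psi$ and $u\tau_{r+1}\sim(r-\gamma)\tau_r$ at infinity. Thus $v_1\to\infty$ and $v_r/v_1\to(1-\gamma)_{r-1}$. Let

$$J(r,k)=\int_0^\infty v_r(u)v_1(u)^ke^{-s\psi(u)}\frac{du}u.$$

These integrals are finite by (2) and (3). Since $v_1\le\psi$, the contribution of a fixed interval $(0,u_0]$ is at most $\psi(u_0)^kJ(r,0)$. On the other hand, $J(1,k)^{1/k}\to\infty$ because $v_1\to\infty$. Therefore

$$J(r,k)/J(1,k)\to(1-\gamma)_{r-1}\qquad(k\to\infty).$$

For $n=(2,1,\dots,1)$, equations (2) and (3) give

$$N\,E_\alpha[P_1|n]=\frac{J(3,M-1)+3\alpha_1J(2,M)+\alpha_1^2J(1,M+1)}{J(2,M-1)+\alpha_1J(1,M)}.$$

On $\Delta_M(s)$ this depends only on $\alpha_1$. Its derivative at zero has the sign of

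$$\frac{3J(2,M)J(2,M-1)-J(3,M-1)J(1,M)}{J(1,M)J(1,M-1)}.$$

As $M\to\infty$, this ratio tends to $(1-\gamma)(1-2\gamma)<0$. So for large $M$ the minimum is not at $\alpha_1=0$. By Corollary 1, $\psi$ is not monotone. ∎

### Appendix A.4. Proof of Lemma 1

Set $p_{r,k}=0$ outside $1\le k\le r$. By (6), $p_{1,1}=1$ and

$$p_{r+1,k}=(r-\gamma k)p_{r,k}+\gamma(k-1)p_{r,k-1}.$$

For $k\ge1$, the differences $d_{r,k}=p_{r,k}-p_{r,k+1}$ satisfy

$$d_{r+1,k}=(r-\gamma(k+1))\,d_{r,k}+\gamma(k-1)\,d_{r,k-1}.$$

In particular $d_{r,1}=(1-2\gamma)_{r-1}$, which is negative if $\gamma>1/2$ and $r\ge2$.

Let $\gamma\le1/2$. Then $r-\gamma(k+1)\ge0$ for $k\le r$, while $d_{r,k}=0$ for $k>r$. Induction gives $d_{r,k}\ge0$ for all $k\ge1$.

For log-concavity we use an induction of the type in [12]. Assume that row $r$ is log-concave and write $p_k=p_{r,k}$. For $2\le k\le r$, put $x=r-\gamma k$ and $y=\gamma(k-1)$. Both are at least $\gamma$. Using $p_{k-1}p_{k+1}\le p_k^2$, $p_{k-2}p_k\le p_{k-1}^2$ and $p_{k-2}p_{k+1}\le p_{k-1}p_k$, we get

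$$
\begin{aligned}
p_{r+1,k-1}\,p_{r+1,k+1}&=[(x+\gamma)p_{k-1}+(y-\gamma)p_{k-2}]\,[(x-\gamma)p_{k+1}+(y+\gamma)p_k]\\
&\le(x^2-\gamma^2)p_k^2+(y^2-\gamma^2)p_{k-1}^2+2(xy+\gamma^2)p_{k-1}p_k\\
&=p_{r+1,k}^2-\gamma^2(p_k-p_{k-1})^2.
\end{aligned}
$$

Hence row $r+1$ is log-concave. ∎

### Appendix A.5. Proof of Theorem 3

For the exponent (5),

$$
h_t(y)\propto\exp(-\beta e^y)\,h\big(y-\gamma^{-1}\log(t/\gamma)\big).\tag{A.5}
$$

The exponent is smooth (see Lemma 2 below). For $\gamma\le1/2$, $h$ is log-concave [8], so conditions (a) and (b) of Theorem 1 hold. By Corollary 1, it suffices to consider weights $\alpha$ that vanish on $A$. For these, (7) gives

$$N\,E_\alpha[P_A|n]=(n_A-\gamma m_A)\,E[\theta(U)].$$

Since $\theta$ is nondecreasing, (9) will follow from (LR) once we show that $w_\alpha/w_{se_{j^*}}$ is nondecreasing.

Put $\phi_r(z)=z\widetilde Q_r'(z)/\widetilde Q_r(z)$. We need two properties.

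First, $\phi_r(z)$ is nondecreasing in $r$. We have $\phi_0=\phi_1=0$ and $\phi_{r+1}-\phi_r=z\rho_r'/\rho_r$ for $r\ge1$. This is nonnegative because $\mu_r(t,u)=\theta(u)\rho_r(t(u+\beta)^\gamma)$ is nondecreasing in $t$, as shown in Appendix A.1.

Second, $\phi_r(z)/z$ is nonincreasing in $z$. This is trivial for $r=0$. For $r\ge1$,

$$\widetilde Q_r(z)=\sum_{k=0}^{r-1}p_{r,k+1}\frac{(z/\gamma)^k}{k!}.$$

Thus $\gamma\phi_r(z)/z$ is the mean of $p_{r,k+2}/p_{r,k+1}$ under weights proportional to the terms of this sum. That ratio is nonincreasing in $k$ by Lemma 1, so the claim follows from (LR).

Every $j$ with $\alpha_j>0$ lies outside $A$ and so has $n_j\ge n_{j^*}$. For $v>0$, the two properties give

$$\sum_j\phi_{n_j}(\alpha_jv)\ge\sum_j\phi_{n_{j^*}}(\alpha_jv)\ge\sum_j\frac{\alpha_j}s\,\phi_{n_{j^*}}(sv)=\phi_{n_{j^*}}(sv).$$

Hence $\prod_j\widetilde Q_{n_j}(\alpha_jv)/\widetilde Q_{n_{j^*}}(sv)$ is nondecreasing in $v$. With $v=(u+\beta)^\gamma$, this is the required property of $w_\alpha/w_{se_{j^*}}$.

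The upper expectation follows by taking complements. The final assertion follows from Theorem 2, since (5) is regularly varying with index $\gamma$ and the right side of (9) is the value at $se_{j^*}$. ∎

### Appendix A.6. A lemma on the stable density

Put $a=\gamma/(1-\gamma)$ and $\sigma=-h'/h$. Kanter's representation [13, Corollary 4.1] states that $S^{-a}$ has the law of $G_1/Z$. Here $Z=\kappa(\Theta)$, the angle $\Theta$ is uniform on $(0,\pi)$ and independent of $G_1$, and

$$\kappa(\vartheta)=\left[\frac{\sin^\gamma(\gamma\vartheta)\,\sin^{1-\gamma}((1-\gamma)\vartheta)}{\sin\vartheta}\right]^{1/(1-\gamma)}.$$

Consequently,

$$
h(y)=H(e^{-ay}),\qquad H(w)=a\,E[wZe^{-wZ}].\tag{A.6}
$$

Let $z_0=\kappa(0+)>0$.

**Lemma 2.** *Let $0<\gamma<1$.*

*(i) The density $h$ is positive, vanishes at $\pm\infty$ and has bounded derivatives of all orders.*

*(ii) The function $\log H$ is strictly concave. In particular, $h$ has a unique maximizer.*

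*(iii) We have $-az_0e^{-ay}\le\sigma(y)\le a$ for all $y$.*

*(iv) The function $H_0(x)=e^{z_0x}H(x)$ satisfies $H_0(x)\le a(1+z_0x)$, and $\log H_0(x)=o(x)$ as $x\to\infty$.*

*Proof.* Every $y$-derivative of $xe^{-x}$, with $x=e^{-ay}Z$, is a polynomial in $x$ times $e^{-x}$. So (i) follows from (A.6) and dominated convergence.

Euler's product for the sine gives, with $\zeta$ the Riemann zeta function,

$$\log\kappa(\vartheta)=\log z_0+\frac1{1-\gamma}\sum_{k\ge1}\frac{\zeta(2k)}{k\pi^{2k}}\big[1-\gamma^{2k+1}-(1-\gamma)^{2k+1}\big]\vartheta^{2k}.$$

All coefficients are positive. Thus $\log\kappa$ is increasing and strictly convex (compare [13] and [9, Lemma 1]), and it tends to infinity at $\pi$. Therefore $\log Z$ has a positive, strictly decreasing density $g$ on $(\log z_0,\infty)$.

Let $Z_w$ have the law of $Z$ reweighted by $ze^{-wz}$. Its density is proportional to $g(\log z)e^{-wz}$ on $(z_0,\infty)$, so its hazard rate exceeds $w$ there. Inverting the cumulative hazard represents $Z_w$ as $z_0+\chi(G_1)$, where $\chi(0)=0$ and $0<\chi'<1/w$. It follows that $E[Z_w]\le z_0+1/w$. Writing the variance as half the mean squared difference of two independent copies also gives $\operatorname{Var}Z_w<1/w^2$. Now

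$$(\log H)'(w)=\frac1w-E[Z_w],\qquad(\log H)''(w)=-\frac1{w^2}+\operatorname{Var}Z_w<0.$$

This proves (ii). Since $\sigma(y)=a(1-wE[Z_w])$ for $w=e^{-ay}$, it also proves (iii).

Finally, $H_0(x)=aE[xZe^{-x(Z-z_0)}]\le a(1+z_0x)$. For every $\delta>0$, we also have $H_0(x)\ge axz_0e^{-\delta x}\Pr(Z\le z_0+\delta)$, and this probability is positive. This gives (iv). ∎

### Appendix A.7. Proof of Theorem 4

*The constants.* Let $r\ge1$. The function $\rho_r$ is positive and continuous on $[0,\infty)$ and tends to infinity, so it has a minimizer. At that point $z\rho_r'(z)=0$. Equation (6) gives

$$\rho_{r+1}=\rho_r+1-\gamma z\rho_r'/\rho_r.$$

Evaluating at the minimizer shows that $R_{r+1}\ge R_r$.

The function $\rho_r$ does not depend on $\beta$, so we may compute it with $\beta=0$. We have $-u\,\partial_u(u^rL_r)=u^{r+1}L_{r+1}-ru^rL_r$. Hence (A.1) yields

$$
\rho_r(tu^\gamma)=\mu_r(t,u)=r+\frac{E[h_t'(\log G_r-\log u)]}{E[h_t(\log G_r-\log u)]}.\tag{A.7}
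$$

By (A.5), $h_t$ is a translate of $h$, so $h_t'\ge-R(\gamma)h_t$. Thus $R_r\le R(\gamma)$.

*The factor $\theta(U)$.* We claim that

$$
E[1-\theta(U)]\le\varepsilon_N\qquad\text{for every }\alpha\in\Delta_M(s).\tag{A.8}
$$

This is trivial for $\beta=0$. For $\beta>0$, put $b=s\beta^\gamma$ and $\eta=1-\theta(U)=\beta/(U+\beta)$. Expand the polynomials in (8) and change variables. The law of $\eta$ is then a finite mixture, over integers $K\ge m\ge1$, of densities proportional to

$$(1-x)^{N-1}x^{-\gamma K-1}\exp(-bx^{-\gamma}/\gamma),\qquad0<x<1.$$

The function $(1-x)^Nx^{\gamma-\gamma K}\exp(-bx^{-\gamma}/\gamma)$ vanishes at both endpoints, so its derivative integrates to zero. In each component of the mixture this gives

$$N\,E[\eta^{1+\gamma}]=b\,E[1-\eta]-\gamma(K-1)E[\eta^\gamma(1-\eta)]\le b.$$

Averaging over $K$ and applying Jensen's inequality proves (A.8).

*The bounds.* Since $\rho_{n_j}\ge n_j-R_{n_j}\ge0$, equations (7) and (A.8) give the first inequality in (11). For the second, choose $\alpha$ vanishing on $A$ and use $\theta\le1$. Adding (11) for $A$ and $A^c$ gives (12).

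If $n_i=0$, then $\underline E[P_i|n]=0$ by (11). For $\beta=0$ there is nothing more to prove. For $\beta>0$, take $\alpha=se_i$ in (7). Jensen's inequality and (A.8) give

$$N\,E_{se_i}[P_i|n]=b\,E[(1-\eta)\eta^{-\gamma}]\ge b\,(E\eta)^{-\gamma}-b\ge b\,\varepsilon_N^{-\gamma}-b=N\varepsilon_N-b.$$

This is (13). ∎

### Appendix A.8. Proof of Theorem 5

The inequalities (14) follow from (11), applied to $\{i\}$ and its complement.

*Part (i).* For $n=(r,1,\dots,1)$, the substitution $x=su^\gamma/\gamma$ in (7) and (8) gives

$$N\,E_\alpha[P_1|n]=\frac{E[\widetilde Q_{r+1}(\gamma\alpha_1G_m/s)]}{E[\widetilde Q_r(\gamma\alpha_1G_m/s)]}.$$

Let $z$ minimize $\rho_r$ and take $\alpha_1=sz/(\gamma m)$, which is admissible for large $m$. Every moment of $G_m/m$ tends to one, so the ratio tends to $\rho_r(z)=r-R_r$. Together with (14), this proves (i).

*A limit for large counts.* Label the observed categories $1,\dots,m$, with $m\ge2$, and give the others weight zero. Define

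$$\Lambda(y)=\int_{\mathbb R}\prod_{j=1}^mh(y_j+c)\,dc.$$

By Lemma 2(i), $\Lambda$ and its first partial derivatives are bounded and continuous. Given $y\in\mathbb R^m$, choose $\alpha_j$ proportional to $(n_je^{-y_j})^\gamma$, with sum $s$. Every positive weight vector on these categories arises in this way. Put $\xi_j=\log(G_{n_j}/n_j)$.

Insert (A.1), (A.5) and (A.7) into (4), and integrate over $c=-\log u$. The normalizing constant of the weights only shifts $c$. We obtain

$$
N\,E_\alpha[P_1|n]-n_1=\frac{E[\partial_1\Lambda(y+\xi)]}{E[\Lambda(y+\xi)]}.\tag{A.9}
$$

For fixed $m$ and $y$, the vector $\xi$ tends to zero in probability as $\min_{j\le m}n_j\to\infty$. Hence the right side of (A.9) tends to $\partial_1\log\Lambda(y)$.

*Part (ii).* By symmetry we may take $i=1$. Since $R\ge\gamma>0$, we can fix $y^*$ with $\sigma(y^*)>\max(0,R-\delta)$. By the limit above, it suffices to construct, for all large $m$, one point where $\partial_1\log\Lambda<-R+\delta$ and one where $\partial_1\log\Lambda>(m-1)(R-\delta)$.

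For the first point, let $y_0$ be the unique maximizer of $h$ and take $y=(y^*,y_0,\dots,y_0)$. The probability density proportional to $h(y_0+c)^{m-1}$ concentrates at zero as $m\to\infty$. Therefore

$$\partial_1\log\Lambda(y)=\frac{\int h'(y^*+c)\,h(y_0+c)^{m-1}dc}{\int h(y^*+c)\,h(y_0+c)^{m-1}dc}\longrightarrow-\sigma(y^*)<-R+\delta.$$

For the second point, put $w^*=e^{-ay^*}$ and

$$\ell=(\log H)'(w^*)=\frac{\sigma(y^*)}{aw^*}>0,\qquad\Phi(w)=\log H(w)-\ell w.$$

By Lemma 2(ii), $\Phi$ is strictly concave with its maximum at $w^*$. Let $D=(m-1)\ell/z_0$ and take $y=(-a^{-1}\log D,0,\dots,0)$. Shift invariance gives $\sum_j\partial_j\Lambda=0$. Hence

$$
\partial_1\log\Lambda(y)=(m-1)\,E[\sigma(C)],\tag{A.10}
$$

where $C$ has density proportional to $h(y_1+c)h(c)^{m-1}$. The variable $e^{-aC}$ has density proportional to

$$f_m(w)=w^{-1}H(Dw)H(w)^{m-1}=w^{-1}H_0(Dw)\,e^{(m-1)\Phi(w)}.$$

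By Lemma 2(iv), $\log H_0(Dw)=o(m)$ uniformly on compact subsets of $(0,\infty)$. Integrating over small neighbourhoods of $w^*$ gives

$$\int_0^\infty f_m(w)\,dw\ge e^{m\Phi(w^*)-o(m)}.$$

Outside any fixed neighbourhood $I$ of $w^*$, we have $\Phi\le\Phi(w^*)-\delta'$ for some $\delta'>0$. Using Lemma 2(iv) again,

$$\int_{I^c}(1+w)f_m(w)\,dw\le a(1+z_0D)\,e^{(m-2)(\Phi(w^*)-\delta')}\int_0^\infty(1+w)^2e^{-\ell w}\frac{H(w)}w\,dw.$$

The last integral is finite because $H(w)/(aw)$ is a probability density. So the left side is exponentially small relative to $\int f_m$. By Lemma 2(iii), $|\sigma(c)|\le a(1+z_0e^{-ac})$. Since $\sigma$ is continuous, it follows that $E[\sigma(C)]\to\sigma(y^*)>R-\delta$. With (A.10), this proves (ii).

*Part (iii).* For $m=2$, $\Lambda(y_1,y_2)$ is the density, at $x=y_1-y_2$, of the difference of two independent copies of $\log S$. By the classical formula for a ratio of stable variables (see [8, Eq. (3.1)]),

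$$\Lambda(y_1,y_2)=\frac{\sin\pi\gamma}{2\pi(\cosh\gamma x+\cos\pi\gamma)},\qquad\partial_1\log\Lambda=-\frac{\gamma\sinh\gamma x}{\cosh\gamma x+\cos\pi\gamma}.$$

For $\gamma>1/2$, the extremes of the last expression occur at $\cosh\gamma x=-1/\cos\pi\gamma$ and equal $\pm\gamma/\sin\pi\gamma$. The uniform bound follows from (A.9). Choosing these two values of $x$ and letting the counts grow gives the two limits. ∎

### Appendix A.9. Proof of Proposition 1

Let $Y=\log(X_i/X_j)$. Fourier inversion of the logistic density gives

$$E[P_iP_j]\le E\Big[\frac{e^Y}{(1+e^Y)^2}\Big]=\frac1{2\pi}\int_{\mathbb R}\frac{\pi t}{\sinh\pi t}\,E[e^{\mathrm itY}]\,dt.$$

The scales affect only the phase of $E[e^{\mathrm itY}]$. Its modulus is $\exp(g_t(\alpha_i)+g_t(\alpha_j))$, where

$$g_t(x)=\log\frac{|\Gamma(x+\mathrm it)|}{\Gamma(x)}=-\frac12\sum_{k\ge0}\log\Big(1+\frac{t^2}{(x+k)^2}\Big).$$

The derivative $g_t'(x)=\sum_{k\ge0}t^2/[(x+k)((x+k)^2+t^2)]$ is nonnegative and nonincreasing. Since $\alpha_i+\alpha_j\le s$, the modulus is at most $e^{2g_t(s/2)}$. This is the characteristic function of $Y$ for equal scales and $\alpha_i=\alpha_j=s/2$.

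The kernel $\pi t/\sinh\pi t$ is positive. Hence $E[P_iP_j]\le E[B(1-B)]=s/(4(s+1))$, where $B$ has the $\mathrm{Beta}(s/2,s/2)$ law. Dirichlet priors with $\alpha_i,\alpha_j\to s/2$ approach this value. ∎
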